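# Maximizing the Expected Best Progeny under Normal Trait Distributions: Nearly Tight Complexity and the Number of Crosses Required

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max breeding problem, a breeder divides a fixed number of progeny among parent pairs to maximize the expected best trait value. We study this problem for independent normal traits with known parameters. Call a design ε-optimal if it loses at most ε times the largest standard deviation, and let $L=\log(1/\varepsilon)$. We give a deterministic algorithm that finds an ε-optimal design in time $\exp(O(L^2\log L))$ times a polynomial in the input length. We prove that exact optimization is NP-hard and that, under the Exponential Time Hypothesis, the dependence on ε cannot be reduced to $\exp(o(L^2))$. Under that hypothesis the problem therefore has no fully polynomial approximation scheme. We also prove, unconditionally, that the number of distinct crosses needed for ε-optimality is $\Theta(L^3)$ in the worst case over all populations and budgets.

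*Key words:* mating design, expected maximum, approximation scheme, Exponential Time Hypothesis, moment matching

## 1. Introduction

A plant breeder with room for a fixed number of plants must decide which crosses to make and how many progeny to raise from each. The tradeoff between the number and the size of crosses is an old question (Yonezawa and Yamagata, 1978; Weber, 1979). Hunter and McClosky (2016) made it precise for programs that keep only the best individual, by maximizing the expected largest trait value among the progeny. They call this the *max breeding problem*.

For normal traits, Hunter and McClosky show that pairs dominated in mean and variance can be discarded, and they apply branch and bound to the rest. Two of their observations motivate this paper. First, branch and bound was usually immediate, but seven runs had not finished when their paper was written. Second, optimal designs often used one cross, but they found an example that needs three. We ask how hard the problem is and how many crosses a good design can require.

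### 1.1 Problem Statement and Overview of Results

There are $r$ parent pairs. Children of pair $i$ have trait distribution $N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$, and all children are independent. For $x\in\mathbb Z_+^r$, let $M(x)$ be the largest trait value when pair $i$ has $x_i$ children, and let $V(x)=\mathrm E[M(x)]$.

$$\text{Problem }MB:\qquad \text{maximize } V(x)\quad\text{s.t.}\quad \textstyle\sum_i x_i=b,\quad x\in\mathbb Z_+^r .$$

Write OPT for the optimal value. The *crosses* of a design are the pairs with $x_i>0$. Since the origin of the trait scale is arbitrary, we call a feasible design *ε-optimal* if
$$V(x)\ge \mathrm{OPT}-\varepsilon\,\sigma_{\max},\qquad \sigma_{\max}=\max_i\sigma_i .$$
Throughout, $0<\varepsilon<1/10$ and $L=\log(1/\varepsilon)$.

#### 1.1.1 Computational effort

In computational statements the $\mu_i$ and $\sigma_i$ are rational, $b$ is written in binary, and $|\mathcal I|$ is the input length. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

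**Theorem 1.** *A deterministic algorithm finds an ε-optimal design for Problem MB in time $|\mathcal I|^{O(1)}\exp(O(L^2\log L))$.*

**Theorem 2.** *(i) Finding an optimal design for Problem MB is NP-hard, even when $b\le r$.*

*(ii) Under ETH, no deterministic algorithm finds an ε-optimal design in time $(|\mathcal I|+b)^{O(1)}\exp(o(L^2))$.*

Under ETH, the cost of accuracy is thus $\exp(L^{2+o(1)})$. In particular, no algorithm runs in time polynomial in $|\mathcal I|$, $b$ and $1/\varepsilon$.

The closest earlier work concerns selecting $k$ independent variables with general discrete distributions to maximize their expected maximum. That problem is NP-hard and has approximation schemes (Chen et al., 2016; Mehta et al., 2020; Segev and Singla, 2021). Liu (2026) treats more general constraints. The running-time bounds of the first three papers are at least exponential in a power of $1/\varepsilon$, and the hardness proofs rely on specially designed distributions.

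For normal variables, Bergman et al. (2021) prove NP-hardness for choosing two linear functions of a Gaussian vector. Paes Leme et al. (2025) give approximation schemes for dividing a variance budget. We know of no earlier hardness result for Problem MB, and no earlier scheme that is quasi-polynomial in $1/\varepsilon$.

#### 1.1.2 Number of crosses

Let $k(\varepsilon)$ be the least $k$ such that every instance of Problem MB, whatever $r$ and $b$, has an ε-optimal design with at most $k$ crosses.

**Theorem 3.** *As $\varepsilon\to0$, $k(\varepsilon)=\Theta(L^3)$. The lower bound holds on instances with $r=b$ whose only ε-optimal design gives one child to every pair. If $b\ge C\varepsilon^{-2}$ for a suitable absolute constant $C$, then $O(L^2)$ crosses suffice.*

Thus no fixed number of crosses guarantees optimality, but the worst-case loss from allowing only $k$ crosses is $\sigma_{\max}\exp(-\Theta(k^{1/3}))$.

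#### 1.1.3 Approach

The logarithm of the distribution function of $M(x)$ is linear in $x$. After $O(L)$ children are set aside, it is also analytic in a sector, so $O(L)$ numbers describe it on each length scale. This gives sparse designs (§2) and a dynamic program that tracks only $O(\log L)$ scales at a time (§3). The dynamic program uses list trimming in the manner of Ibarra and Kim (1975). Summarizing a distribution by a few additive statistics parallels the covers of Daskalakis and Papadimitriou (2015) for sums of indicators.

For the lower bounds (§4 and §5), we construct populations in which a good design must match prescribed moments of the reciprocal standard deviations. Moment versions of subset sum were proved NP-hard over finite fields by Gandikota et al. (2018) and Wan and Zhang (2026). We need an approximate real version in which $K$ moments of $O(K)$ bits each encode order $K^2$ clauses. We obtain it by a different reduction, based on congruences for integer-valued polynomials.

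### 1.2 Notation and Assumptions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $Q=1-\Phi$, an entire function, and $\ell=-\log\Phi$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For real $z\ge0$ and complex $\zeta$,

$$|Q(z+\zeta)|\le Q(z)\exp\{-z\operatorname{Re}\zeta-\operatorname{Re}(\zeta^2)/2\}\qquad(\operatorname{Re}\zeta\ge0),\tag{1}$$

$$|Q(z+\zeta)|\le Q(z)\exp\{(1+z)|\zeta|+|\zeta|^2/2\}.\tag{2}$$

For (1), integrate $|\phi|$ along the horizontal ray from $z+\zeta$. For (2), integrate along the segment from $z$ to $z+\zeta$ and use $\phi(z)\le(1+z)Q(z)$.

We use two facts without comment. Adding a child cannot decrease $V$. Changing one child's parameters by $(\Delta\mu,\Delta\sigma)$ changes an expected maximum by at most $|\Delta\mu|+|\Delta\sigma|$.

In §2 and §3 we scale so that $\sigma_{\max}=1$, assume that ε is below a small absolute constant, and prove a loss of $O(\varepsilon)$. Rescaling ε then gives the stated results. In those sections $D=\lceil CL\rceil$ for a sufficiently large $C$.

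## 2. Designs with Few Crosses

For real $x\ge0$ and a level $y$, define
$$F_x(y)=\prod_i\Phi\Big(\frac{y-\mu_i}{\sigma_i}\Big)^{x_i},\qquad V_y(x)=y+\int_y^\infty(1-F_x).$$
For integer $x$, we have $V_y(x)=\mathrm E\max\{M(x),y\}$.

**Lemma 1.** *If $x$ is integer and $F_x(y)\le\delta\le1/2$, then $0\le V_y(x)-V(x)\le\sqrt{2\delta}$.*

*Proof.* The difference is $\mathrm EX$, where $X=(y-M(x))^+$. Since $X$ is a 1-Lipschitz function of independent standard normals, the Gaussian Poincaré inequality gives $\operatorname{Var}X\le1$. By Cauchy–Schwarz, $(\mathrm EX)^2\le\delta\,\mathrm EX^2\le\delta(1+(\mathrm EX)^2)$. □

Relative to $y$, children with mean above $y$ form the *head* of a design, and the others form its *tail*. For a pair with $\mu_i\le y$, put
$$z_i=\frac{y-\mu_i}{\sigma_i},\qquad s_i=\frac{\sigma_i}{1+z_i}\le1,\qquad \lambda_i(w)=\ell(z_i+w/\sigma_i).$$
Let $\Omega$ be the sector $|\arg w|<\pi/4$.

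**Lemma 2.** *The function $\lambda_i$ is analytic on $\Omega\cup\{|w|<s_i/4\}$ and is bounded there by $3\lambda_i(0)$. For real $w\ge0$, $\lambda_i(w)\le2\lambda_i(0)e^{-w/s_i}$.*

*Proof.* On the stated domain, (1) and (2) give $|Q(z_i+w/\sigma_i)|\le\frac43Q(z_i)\le\frac23$. The first claim follows because $|\log(1-q)|\le2|q|$ for $|q|\le\frac23$ and $Q(z_i)\le\ell(z_i)$.

For real $\zeta\ge0$, (1) and the convexity of $-\log(1-q)$ give
$$\ell(z+\zeta)\le\ell(z)e^{-z\zeta-\zeta^2/2}\le2\ell(z)e^{-(1+z)\zeta}.\qquad\square$$

**Lemma 3.** *For $0<a<R$ there is a set $S(a,R)\subset[0,R]$ of $O(D\log(2R/a))$ points, containing $0$, with the following property. If $g$ is analytic and $|g|\le G$ on $\Omega$, then*
$$|g(w)|\le2^D\max_{S(a,R)}|g|+8^{-D}G\qquad(a\le w\le R).$$
*If $g$ is also analytic and bounded by $G$ on $|w|<9a$, the bound holds on $[0,R]$.*

*Proof.* Split $[0,R]$ into $[0,a]$ and $O(\log(2R/a))$ intervals $[t,t+h]$ with $h\le t/16$. Take $D$ equally spaced points on each interval, including its endpoints.

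On an interval of length $h$ covered by the claim, $g$ is bounded by $G$ on the disc of radius $9h$ about the left endpoint. Hence $|g^{(D)}|/D!\le G(8h)^{-D}$ on the interval, and the interpolation error is at most $8^{-D}G$. The absolute values of the Lagrange basis polynomials sum to at most $\sum_k\binom{D-1}k\le2^D$. □

Set $B_0=\lceil\varepsilon^{-2}\rceil$ and $m=\max\{1,\lfloor b/B_0\rfloor\}$. A *block* consists of $m$ children of one pair.

**Proposition 1.** *(a) If $b<B_0$, some design with $O(L^3)$ crosses has value at least $\mathrm{OPT}-O(\varepsilon)$.*

*(b) If $b\ge B_0$, some collection of whole blocks, with at most $b$ children and $O(L^2)$ crosses, has value at least $\mathrm{OPT}-O(\varepsilon)$.*

*Proof.* Let $x$ be optimal and choose $y$ with $F_x(y)=\varepsilon^4$. Each head child contributes a factor between $\varepsilon^4$ and $1/2$ to $F_x(y)$. So the head has at most $6L$ children, each with mean at most $y+\sqrt{8L}$.

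Let $\Lambda=\sum x_i\lambda_i$, summed over the tail, so that $\Lambda(0)\le4L$. Let $S=S(\varepsilon,D)$, which has $O(L^2)$ points. Suppose a real vector $x'\ge0$ has the same head, and its tail sum $\Lambda'$ is within $4^{-D}$ of $\Lambda$ on $S$. Then $\Lambda'(0)\le5L$. Splitting the integral at ε and $D$, Lemmas 2 and 3 give
$$|V_y(x)-V_y(x')|\le\int_0^\infty|e^{-\Lambda}-e^{-\Lambda'}|\le\varepsilon+D(2^{-D}+27L\,8^{-D})+18Le^{-D}=O(\varepsilon).\tag{3}$$

(a) We use the following theorem of Eisenbrand and Shmonin (2006). A nonnegative integer combination of vectors in $\mathbb Z^d$ with entries at most $\Delta$ in absolute value is also such a combination of at most $2d\log_2(4d\Delta)$ of them.

Apply it to the vectors $(1,(\lfloor b4^D\lambda_i(w)\rfloor)_{w\in S})$ of the tail pairs used by $x$. Here $d=O(L^2)$ and $\Delta=e^{O(L)}$. We obtain a design $x'$ with $b$ children and $O(L^3)$ crosses to which (3) applies, and $F_{x'}(y)\le2\varepsilon^4$. Lemma 1 gives the claim.

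(b) Apply Carathéodory's theorem for cones to the vectors $(1,(\lambda_i(w))_{w\in S})$. This gives a real $x'$ with total $b$, the same head, $\Lambda'=\Lambda$ on $S$, and $k=O(L^2)$ nonzero entries. Put $\eta=k/B_0\le1/2$ and
$$x_i''=m\lceil(1-\eta)x_i'/m\rceil .$$
The total of $x''$ is at most $(1-\eta)b+km\le b$.

We have $F_{x''}\le F_{x'}^{1-\eta}$. Hence $F_{x''}(y)\le\varepsilon^2$ and $1-F_{x''}\ge(1-\eta)(1-F_{x'})$. Also,
$$\int_y^\infty(1-F_{x'})\le6L(\sqrt{8L}+1)+\int_0^\infty\Lambda'=O(L^2).$$
Therefore $V_y(x'')\ge V_y(x')-O(\eta L^2)$. Since $\eta L^2=O(\varepsilon)$, the claim follows from (3) and Lemma 1. □

Giving any unused budget to a cross already in use proves both upper bounds in Theorem 3.

## 3. Solving the Max Breeding Problem to Accuracy ε

Let $B=\lfloor b/m\rfloor\le2B_0$. Some collection $x^*$ of at most $B$ blocks has value at least $\mathrm{OPT}-O(\varepsilon)$. This is Proposition 1(b) if $b\ge B_0$, and is trivial otherwise. The algorithm enumerates the level and the head, and builds the tail one scale at a time.

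### 3.1 Levels, heads and signatures

For each pair, compute by bisection a rational $y_i$ with $4L\le m\,\ell((y_i-\mu_i)/\sigma_i)\le5L$. Let $h=\lceil6L\rceil$. Consider the largest $y_i$ among the crosses of $x^*$ and, if it exists, the $h$th largest mean among its children. Let $y$ be the larger of the two. Then $y$ is one of the $2r$ numbers $y_i,\mu_i$, and:

- $F_{x^*}(y)\le\varepsilon^4$;
- every cross of $x^*$ has $y_i\le y$;
- the head of $x^*$ has at most $h$ children.

For each candidate level $y$, discard the pairs with $y_i>y$. The remaining head pairs have $(\mu_i-y,\sigma_i)\in(0,\sqrt{10L}]\times(0,1]$. Cover this rectangle by squares of side $\varepsilon/h$ and choose one representative pair from each occupied square. A *representative head* is a collection of at most $B$ blocks from these pairs with at most $h$ children. There are $e^{O(L^2)}$ representative heads.

Fix one such head $H$. For a collection $T$ of at most $B$ tail blocks, let $\Lambda_T$ be the sum of $m\lambda_i$ over its blocks. Thus $\Lambda_T(0)\le5LB$. Define
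$$I_t(T)=\int_t^\infty\big(1-F_H(y+w)e^{-\Lambda_T(w)}\big)\,dw,\qquad\text{so that}\quad V_y(H+T)=y+I_0(T).$$

A tail pair has *class* $j\in\{0,\dots,D-1\}$ if $2^{-j-1}<s_i\le2^{-j}$, and class $D$ if $s_i\le2^{-D}$. Put $a_j=2^{-j}/72$ and $R_j=D2^{-j}$. The *$j$-signature* of $T$ records its number of blocks, the values of $\Lambda_T$ on $S(a_j,R_j)$, and $I_{R_j}(T)$. Each real value is replaced by a multiple of $4^{-D}$ within $4^{-D}$ of it.

A signature has $O(L\log L)$ entries, each with $e^{O(L)}$ possible values. So there are $\exp(O(L^2\log L))$ signatures.

**Lemma 4.** *Let $T$ and $T'$ use classes at most $j$ and have the same $j$-signature. Let $T''$ consist of at most $B$ blocks of classes at least $j$. Then*
$$|I_0(T+T'')-I_0(T'+T'')|\le\delta\quad\text{and}\quad|\Lambda_T(0)-\Lambda_{T'}(0)|\le\delta,\qquad\delta=CDLB\,2^{-D}.$$

*Proof.* The second bound holds because $0\in S(a_j,R_j)$.

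By Lemmas 2 and 3, $|\Lambda_T-\Lambda_{T'}|\le2^{1-D}+30LB\,8^{-D}$ on $[0,R_j]$. When $j=D$ we must exclude $[0,a_D]$, which contributes at most $a_D$ to the difference of the integrals. Since $R_j\le D$, the integrals over $[0,R_j]$ differ by $O(DLB2^{-D})$.

On $[R_j,\infty)$, deleting $T''$ changes each integral by at most $\int_{R_j}^\infty\Lambda_{T''}\le10LBe^{-D}$. What remains is $|I_{R_j}(T)-I_{R_j}(T')|\le2\cdot4^{-D}$. □

### 3.2 The algorithm

**Algorithm 1.** Approximation scheme for Problem MB.

1. For each candidate level $y$ and each representative head $H$, perform Steps 2–4.
2. Start with a list containing only the empty tail.
3. For $j=0,\dots,D$, perform $B$ rounds. In each round, add to the list every extension of a listed tail by one block of class $j$, provided that head and tail together have at most $B$ blocks. Then keep one tail for each $j$-signature.
4. For each listed tail $T$, record $H+T$, padded arbitrarily to $b$ children.
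5. Evaluate every recorded design to within ε and return the best.

*Proof of Theorem 1.* Take the level $y$ identified in §3.1 and split $x^*$ into its head $H^*$ and tail $T^*$. Let $H$ be obtained from $H^*$ by replacing each pair with its representative. For any tail, this replacement changes $V$ and $V_y$ by at most $2\varepsilon$.

Assign the class-$j$ blocks of $T^*$ to distinct rounds for class $j$. Follow one tail through the algorithm: in each round, add the assigned block if there is one, and then pass to the retained tail with the same signature. Apply Lemma 4 with $T''$ equal to the blocks of $T^*$ not yet added. The final tail $T$ has $I_0(T)$ and $\Lambda_T(0)$ within $(D+1)B\delta\le\varepsilon$ of their values for $T^*$. Hence
$$V_y(H^*+T)\ge V_y(x^*)-5\varepsilon,\qquad F_{H^*+T}(y)\le2\varepsilon^4 .$$
By Lemma 1, $V(H^*+T)\ge V(x^*)-O(\varepsilon)$. The same bound then holds for $H+T$ and for the returned design.

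The algorithm handles $r^{O(1)}\exp(O(L^2\log L))$ tails. Each value of $m\ell$ can be computed to the required accuracy in time polynomial in $|\mathcal I|$ and $L$. Each integral has a bounded monotone integrand and can be truncated to an interval of length $O(D+\log b)$. Riemann sums with $|\mathcal I|^{O(1)}e^{O(L)}$ terms therefore suffice. □

## 4. Populations That Encode Moment Problems

Our hard populations contain one pair whose children are almost exactly zero. Children of every other pair exceed zero only rarely, and all have nearly the same expected excess. Designs with one zero child are then tied to first order, and the second-order term decides between them.

### 4.1 A family of equally useful pairs

Let $\psi(z)=\int_z^\infty Q$, and let $Z$ exceed a large absolute constant. For $u>0$ define $z(u)$, $q_u$ and $\kappa_u$ by
$$\psi(z(u))=u\,\psi(Z),\qquad q_u(y)=Q(z(u)+uy),\qquad\kappa_u(w)=q_u(w/Z)/Q(Z).$$
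Thus $q_u$ is a normal survival function with standard deviation $1/u$, and $\int_0^\infty q_u=\psi(Z)$ for every $u$.

For large $z$ we have $Q(z)/(2z)\le\psi(z)\le Q(z)/z$. Also, (1) gives $\psi(Z)\le e^{-Z^2/4}\psi(Z/2)$. Therefore
$$Z/2\le z(u)\le Z,\qquad\frac{Q(z(u))}{Q(z(u'))}\le\frac{4u}{u'}\qquad(1\le u,u'\le e^{Z^2/4}).\tag{4}$$

Integrating $\phi(Z+t/Z)/\phi(Z)=e^{-t-t^2/(2Z^2)}$ shows that $Q(Z+t/Z)/Q(Z)$ and $\psi(Z+t/Z)/\psi(Z)$ tend to $e^{-t}$ as $Z\to\infty$, locally uniformly on $\mathbb C$. On $|t|=1$ we have $|e^{-t}-1|\ge1-1/e>1/2$. By Rouché's theorem, $z(u)$ extends analytically to the disc $\mathbb D=\{|u-1|\le1/2\}$, with
$$|z(u)-Z|\le1/Z.$$
Moreover, $\kappa_u(w)\to ue^{-uw}$ locally uniformly. For $u\in\mathbb D$,
$$|\kappa_u(w)|\le e^{C(1+|w|)}\quad(w\in\mathbb C,\ |w|\le Z^2),\qquad|\kappa_u(w)|\le Ce^{-w/3}\quad(w\ge0).\tag{5}$$
The first bound follows from (2). For the second, note that when $w\ge8$ the point $\zeta=z(u)-Z+uw/Z$ lies in $\Omega$ and has $Z\operatorname{Re}\zeta\ge3w/8$, so (1) applies.

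For a finitely supported signed measure $\nu$, write
$$g_\nu=\int\kappa_u\,d\nu(u),\qquad m_j=\int(u-1)^j\,d\nu(u).$$
We identify multisets with counting measures and write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. From now on $0<\rho\le1/16$. If $\nu$ is supported on $[1,1+\rho]$, Taylor expansion in $u$ and Cauchy's estimate give
$$g_\nu=\sum_{j\ge0}m_je_j,\qquad|e_j(w)|\le2^j\max_{u\in\mathbb D}|\kappa_u(w)|,\qquad\|e_j\|\le C2^j,\qquad\|e_1\|\ge c.\tag{6}$$
The last bound holds because $e_1(w)\to(1-w)e^{-w}$.

By (6), small moments make $g_\nu$ small. The main analytic step is the following converse, proved in Appendix A.

**Proposition 2.** *There are absolute constants $C_1\ge8$ and $\theta\in(0,1)$ with the following property. Let $J\ge1$ be an integer with $Z^2\ge C_1J$. Let $\nu$ be supported on $[1,1+\rho]$, with $|m_j|\le N(2\rho)^j$ for all $j\ge0$, where $N>0$. Suppose that $|m_j|\ge2N(C_1\rho)^J$ for some $j<J$. Then the $L^2[J,2J]$ distance from $g_\nu$ to the polynomials of degree at most $J$ is at least $N\rho^{J/\theta}$. In particular, $\|g_\nu\|\ge N\rho^{J/\theta}$.*

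The next proposition, proved in Appendix B, turns the minimization of $\|g_\nu\|$ into an instance of Problem MB.

**Proposition 3.** *Let $P$ be an integer with $2\le b\le2^P$, and let $Z=\lceil C_0\sqrt P\rceil$, where $C_0\ge2\sqrt{C_1}$ is a large absolute constant. Let $U$ be a finite set and $\tau$ a multiset of size $b-1$, both consisting of rationals in $[1,2^P]$. There is a population indexed by $\{0\}\cup U$, with rational parameters and $\sigma_{\max}\le2$, and there are numbers $V_0$ and $\gamma\ge2^{-O(P)}$, such that $\operatorname{cost}(x)=(V_0-V(x))/\gamma$ satisfies the following.*

*(a) If $x$ has exactly one child of pair $0$, and its other children form the multiset $\xi$, then $\big|\operatorname{cost}(x)-\|g_{\xi-\tau}\|^2\big|\le2^{-P}$.*

*(b) Every other design has cost at least $1$.*

*If $U$ and $\tau$ lie in $[1,2]$, the population is computable in time polynomial in $P$ and their encoding length.*

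In such a population, an ε-optimal design has cost within $2\varepsilon/\gamma$ of the minimum.

### 4.2 Clusters

Let $n$ be large and $0<\eta\le2^{-20n}$. For integers $0\le k<n$ and $|a|\le24^n$, put
$$t_k=\frac{k+1}{n+1},\qquad u(k,a)=1+\rho(t_k+\eta a)\in[1,1+\rho].$$
These points are distinct, and those with a given $k$ form a *cluster*. Call $\beta\in\mathbb Z^n$ *$K$-null* if $\sum_{k=0}^{n-1}\beta_kf(k)=0$ for every polynomial $f$ of degree less than $K$. Only the zero vector is $n$-null.

**Lemma 5.** *Let $\nu$ give integer mass $c_{k,a}$ to $u(k,a)$, with $\sum|c_{k,a}|\le2n^3$. Put $\alpha_k=\sum_ac_{k,a}$ and $\beta_k=\sum_aa\,c_{k,a}$, and let $1\le K\le n$.*

*(a) If $\alpha\ne0$, then $|m_j|\ge(\rho/8)^n$ for some $j<n$.*

*(b) If $\alpha=0$, then $|m_j|\le32^n\eta(2\rho)^j$ for all $j$.*

*(c) If $\alpha=0$ and $\beta$ is not $K$-null, then $|m_j|\ge8^{-n}\eta\rho^K$ for some $j\le K$.*

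*(d) If $\alpha=0$ and $\beta$ is $K$-null, then $|m_j|\le2^{10n}\eta^2\rho^j$ for all $j\le K$.*

*Proof.* Part (b) follows from the mean value theorem. For $j\le n$, Taylor's theorem gives
$$\Big|\rho^{-j}m_j-\sum_k\alpha_kt_k^j-j\eta\sum_k\beta_kt_k^{j-1}\Big|\le2^{10n}\eta^2,\tag{7}$$
which proves (d).

If an integer vector $v$ is not $K$-null, then $\sum_kv_k\binom ki$ is a nonzero integer for some $i<K$. Regard $\binom ki$ as a polynomial in $t_k$. The absolute values of its coefficients sum to at most $\binom{n+1+i}i\le4^n$. Hence $|\sum_kv_kt_k^j|\ge4^{-n}$ for some $j<K$.

Taking $v=\beta$ in (7) gives (c). Taking $v=\alpha$ and $K=n$ gives (a), because the term involving $\beta$ is at most $2^{-15n}$. □

## 5. Lower Bounds

### 5.1 Exact optimization

*Proof of Theorem 2(i).* Take an instance of the NP-complete problem Exact Cover by 3-Sets, with universe $\{0,\dots,3n-1\}$ and at least $n$ distinct sets. Encode set $i$ by the sum $a_i$ of $(n+1)^e$ over its elements $e$, and encode the universe by $a_0$ in the same way. Adding $n$ set codes produces no carries. So $n$ set codes, with repetition allowed, sum to $a_0$ exactly when they form an exact cover.

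Apply Proposition 3 with $b=n+1$, with $U=\{1+\rho a_i/a_0:i\ge1\}$, and with $\tau$ equal to $n$ copies of $1+\rho/n$. For $\nu=\xi-\tau$ we have $m_0=0$ and $|m_j|\le2n\rho^j$. Also, $m_1=0$ if $\xi$ is an exact cover, and $|m_1|\ge\rho/a_0$ otherwise.

By (6), $\|g_\nu\|\le Cn\rho^2$ in the first case, and $\|g_\nu\|\ge c\rho/a_0-Cn\rho^2$ in the second. Take $\rho$ to be a small constant multiple of $1/(na_0)$, and $P$ a large constant multiple of $\log(na_0)$. Exact covers then cost strictly less than all other designs. The reduction takes polynomial time, and $b\le r$. □

### 5.2 Approximate optimization

By the sparsification lemma (Impagliazzo et al., 2001), ETH excludes time $2^{o(n_0)}$ for 3-SAT with $n_0$ clauses, even when each variable occurs a bounded number of times. The following reduction is proved in Appendix C.

**Proposition 4.** *Fix an integer $A\ge2$. From such a formula one can compute, in time $2^{O(\sqrt{n_0})}$, integers $K=\Theta(\sqrt{n_0})$ and $n=AK$ and sets $X_0,\dots,X_{n-1}$ of integers in $[-24^n,24^n]$ such that:*

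*(a) if the formula is satisfiable, some $\beta\in\prod_kX_k$ is $(n-K)$-null;*

*(b) if some $\beta\in\prod_kX_k$ is $K$-null, the formula is satisfiable.*

The gap between $n-K$ and $K$ absorbs the exponent $\theta$ in Proposition 2.

*Proof of Theorem 2(ii).* Fix $A\ge1+6/\theta$ and a rational $\rho\le(2\cdot256^AC_1^2)^{-1}$. Apply Proposition 4. Let $\eta=2^{-C_2n}$ for a large integer constant $C_2$, and put
$$U=\{u(k,a):0\le k<n,\ a\in X_k\},\qquad\tau=\{u(k,0):0\le k<n\},$$
$$b=n+1,\qquad G=32^n\eta\,\rho^{2K/\theta}.$$
For large $C_2$, we have $G\le\rho^{2n/\theta}<1$. Let $\xi$ be a multiset of $n$ points of $U$, and apply Lemma 5 to $\nu=\xi-\tau$. Call $\xi$ *valid* if $\alpha=0$ and $\beta$ is $K$-null. A valid $\xi$ has one point in each cluster, so $\beta\in\prod_kX_k$ and the formula is satisfiable.

Every invalid $\xi$ has $\|g_\nu\|\ge G$, as the following two cases show.

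- If $\alpha\ne0$, use Lemma 5(a) and Proposition 2 with $N=J=2n$. The hypothesis holds because $(\rho/8)^n\ge4n(C_1\rho)^{2n}$. We get $\|g_\nu\|\ge\rho^{2n/\theta}\ge G$.
- If $\alpha=0$, use Lemma 5(b,c) and Proposition 2 with $N=32^n\eta$ and $J=2K$. The hypothesis holds because $2(256^AC_1^2\rho)^K\le1$. We get $\|g_\nu\|\ge G$.

Now suppose the formula is satisfiable, and let $\xi$ correspond to the vector in Proposition 4(a). By (6), Lemma 5(b,d) and $4\rho\le\sqrt\rho$,
$$\|g_\nu\|\le C2^{10n}\eta^2+C32^n\eta(4\rho)^{n-K}\le C2^{10n}\eta^2+C\rho^{K/\theta}G\le G/2$$
when $C_2$ and $K$ are large.

Build the population of Proposition 3 with $P=O(n)$ chosen so that $P\ge2n$ and $2^{-P}\le G^2/10$. Take a rational $\varepsilon=2^{-\Theta(n)}$ with $\varepsilon\le\gamma G^2/10$. If the formula is satisfiable, every ε-optimal design costs at most $0.55\,G^2$. Every design costs at least $0.9\,G^2$ unless it consists of one child of pair $0$ and a valid $\xi$.

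Checking an ε-optimal design for validity therefore decides satisfiability. The instance is built in time $2^{O(n)}$, and $L^2=\Theta(n^2)=\Theta(n_0)$. An algorithm with the stated running time would solve the formula in time $2^{o(n_0)}$, contrary to ETH. □

### 5.3 Populations that need many crosses

We now use $n$ scales, $n$ clusters per scale, and $n$ pairs per cluster.

*Proof of the lower bound in Theorem 3.* Fix a rational $\rho\le1/(2C_1)$ and let $\eta=2^{-20n}$. Choose an integer $J=O(n)$ with $J>n$ and $4n^32^{-J}\le\eta(\rho/8)^n$. For a large integer constant $\omega$, put
$$U=\tau=\{\omega^su(k,2^l):0\le s,k,l<n\},\qquad r=b=n^3+1,\qquad G^2=\tfrac14\,\omega^{-n}\rho^{2J/\theta}.$$
Choose $P=O(n)$ with $P\ge J$ and $2^{-P}\le G^2/10$, and take $Z$ as in Proposition 3. We claim that $\|g_{\xi-\tau}\|\ge G$ for every multiset $\xi\ne\tau$ of $n^3$ points of $U$.

Let $\nu=\xi-\tau$, and choose a scale $s$ on which $\nu$ is nonzero. Put $Z'=z(\omega^s)\ge Z/2$, and let $\kappa'_v$ be the kernel of §4.1 with $Z'$ in place of $Z$. Since $\psi(Z')=\omega^s\psi(Z)$,
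$$\kappa'_v(w)=\frac{Q(z(\omega^sv)+vw/Z')}{Q(Z')}.$$
The function $\hat g=\int\kappa'_{u/\omega^s}\,d\nu(u)$ satisfies
$$\hat g(w)=\frac{Q(Z)}{Q(Z')}\,g_\nu\Big(\frac{Zw}{\omega^sZ'}\Big),\qquad\text{so}\quad\|\hat g\|^2\le\omega^n\|g_\nu\|^2.\tag{8}$$

*Scale $s$.* Divide the points of this scale by $\omega^s$ and apply Lemma 5. If $\alpha=\beta=0$, then in each cluster $\xi$ selects $n$ powers of two that sum to $2^n-1$. These must be $1,2,\dots,2^{n-1}$, since merging a repeated power would express $2^n-1$ with fewer than $n$ powers of two. This contradicts the choice of $s$.

Hence Lemma 5(a), or Lemma 5(c) with $K=n$, gives $|m_j|\ge\eta(\rho/8)^n$ for some $j\le n$. Apply Proposition 2 with $Z'$ and $N=2n^3$. The contribution of scale $s$ to $\hat g$ is at $L^2[J,2J]$ distance at least $\rho^{J/\theta}$ from every polynomial of degree at most $J$.

*Other scales.* Here $v=u/\omega^s$ satisfies $v\ge\omega/2$ or $v\le2/\omega$.

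- If $v\ge\omega/2$, then (1) and (4) give $\kappa'_v\le4ve^{-vJ/2}\le(C/\omega)^J$ on $[J,2J]$.
- If $v\le2/\omega$, then (2) and (4) give $|\kappa'_v|\le C^J$ on $|w|\le\omega J$. So on $[J,2J]$ the function $\kappa'_v$ is within $(C/\omega)^J$ of its Taylor polynomial of degree $J$.

These constants $C$ do not depend on $\omega$. For large $\omega$, therefore,
$$\|\hat g\|\ge\rho^{J/\theta}-2n^3\sqrt J\,(C/\omega)^J\ge\tfrac12\rho^{J/\theta},$$
and (8) proves the claim.

In the population of Proposition 3, the design with one child per pair costs at most $0.1\,G^2$. Every other design costs at least $0.9\,G^2$. So the former is the only ε-optimal design whenever $\varepsilon\le\gamma G^2/10$. This threshold is at least $e^{-C_3n}$ for a constant $C_3$. Taking $n=\lfloor L/C_3\rfloor$ gives $k(\varepsilon)>n^3=\Omega(L^3)$. □

## 6. Concluding Remarks

For independent normal traits, we have shown that (i) the max breeding problem is NP-hard, (ii) it can be solved to accuracy ε in time quasi-polynomial in $1/\varepsilon$, (iii) quasi-polynomial time is necessary under ETH, and (iv) the worst-case number of crosses grows as $\log^3(1/\varepsilon)$.

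The algorithm also applies when the parameters come from simulation. Suppose the means are estimated to within $\varepsilon\sigma_{\max}$ and the standard deviations to within $\varepsilon\sigma_{\max}/\sqrt{2\log(2b)}$. Coupling the children shows that every design's value is then correct to within $2\varepsilon\sigma_{\max}$. Algorithm 1 applied to the estimates is therefore $O(\varepsilon)$-optimal for the true population.

A factor $\log L$ separates the exponents in Theorems 1 and 2, and we do not know which is sharp. We have not optimized constants or implemented the algorithm. The hard populations are artificial, so they are consistent with the good performance of branch and bound on most simulated maize populations.

## References

Bergman, D., C. Cardonha, J. Imbrogno, L. Lozano. 2021. Optimizing the expected maximum of two linear functions defined on a multivariate Gaussian distribution. arXiv:2112.07002.

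Chen, W., W. Hu, F. Li, J. Li, Y. Liu, P. Lu. 2016. Combinatorial multi-armed bandit with general reward functions. *Advances in Neural Information Processing Systems* **29**.

Daskalakis, C., C. Papadimitriou. 2015. Sparse covers for sums of indicators. *Probability Theory and Related Fields* **162** 679–705.

Eisenbrand, F., G. Shmonin. 2006. Carathéodory bounds for integer cones. *Operations Research Letters* **34** 564–568.

Gandikota, V., B. Ghazi, E. Grigorescu. 2018. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing* **47** 1547–1584.

Green, B., T. Tao. 2010. Linear equations in primes. *Annals of Mathematics* **171** 1753–1850.

Hunter, S. R., B. McClosky. 2016. Maximizing quantitative traits in the mating design problem via simulation-based Pareto estimation. *IIE Transactions* **48** 565–578.

Ibarra, O. H., C. E. Kim. 1975. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* **22** 463–468.

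Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** 512–530.

Liu, Y. 2026. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685.

Mehta, A., U. Nadav, A. Psomas, A. Rubinstein. 2020. Hitting the high notes: Subset selection for maximizing expected order statistics. *Advances in Neural Information Processing Systems* **33**.

Paes Leme, R., C. Stein, Y. Teng, P. Worah. 2025. Allocating variance to maximize expectation. arXiv:2502.18463.

Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences* **37** 130–143.

Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

Segev, D., S. Singla. 2021. Efficient approximation schemes for stochastic probing and prophet problems. *Proc. of the 22nd ACM Conference on Economics and Computation*. arXiv:2007.13121.

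Wan, D., J. Zhang. 2026. NP-hardness of bounded distance decoding for Reed–Solomon codes. arXiv:2609.29120.

Weber, W. E. 1979. Number and size of cross progenies from a constant total number of plants manageable in a breeding program. *Euphytica* **28** 453–456.

Yonezawa, K., H. Yamagata. 1978. On the number and size of cross combinations in a breeding programme of self-fertilizing crops. *Euphytica* **27** 113–116.

## A. Proof of Proposition 2

Let $d$ be the distance in the statement and write $g=g_\nu$. It suffices to prove
$$|m_j|\le C^JN\big((d/N)^\theta+\rho^J\big)\qquad(j<J)\tag{A.1}$$
and then take $C_1\ge C$. We first bound derivatives of $g$ in terms of $d$, and then recover the moments from those derivatives.

### A.1 Derivatives at zero

By (5) and (6), $|g|\le C^JN$ on $|w|\le4J$. Let $\pi$ be the orthogonal projection of $g$ onto the polynomials of degree at most $J$ in $L^2[J,2J]$. Expanding $\pi$ in Legendre polynomials shows that $|\pi|\le C^JN$ on the same disc.

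Thus $f(v)=(g-\pi)(Jv)$ is bounded on $|v|\le4$ by some $N'=C^JN$, and $\|f\|_{L^2[1,2]}\le d$. Since $|f'|\le N'$ on $[1,2]$, it follows that $\max_{[1,2]}|f|\le CN'(d/N')^{2/3}$.

The two-constants theorem (Ransford, 1995) bounds $\log|f|$ by the average of its boundary bounds with respect to harmonic measure. In the disc $|v|<4$ slit along $[1,2]$, the harmonic measure of the slit is bounded below on $|v|=3$. Hence $|f|\le CN'(d/N')^\theta$ on that circle, for an absolute $\theta\in(0,1)$.

For $J<i\le2J$ we have $\pi^{(i)}=0$ and $i!\le(3J)^i$. Cauchy's estimate gives
$$|g^{(i)}(0)|\le C^JN(d/N)^\theta\qquad(J<i\le2J).\tag{A.2}$$

### A.2 An operator close to the identity

For $f=\sum_jf_j(u-1)^j$, put $\|f\|_*=\sum_j|f_j|4^{-j}$. This norm is submultiplicative, and $\|f\|_*\le2\max_{\mathbb D}|f|$. Let $\Pi$ retain the terms with $j<J$.

Let $\mathrm{He}_i$ be the Hermite polynomials, so that $Q^{(i+1)}=(-1)^{i+1}\mathrm{He}_i\,\phi$. The recurrence $\mathrm{He}_{i+1}(z)=z\mathrm{He}_i(z)-i\mathrm{He}_{i-1}(z)$ shows by induction that consecutive ratios at $Z$ are at least $Z/2$ for $i\le2J$. Thus $\mathrm{He}_i(Z)\ge(Z/2)^i$ in this range.

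For a polynomial $p(u)=\sum_{k<J}p_ku^k$, define
$$W(z,u)=\sum_{k<J}p_ku^k\frac{\mathrm{He}_{J+k}(z)}{\mathrm{He}_{J+k}(Z)},\qquad(\mathcal Tp)(u)=W(z(u),u).$$
Hermite's equation gives $W_{zz}-zW_z+\Theta W=0$, where $\Theta=J+u\,\partial_u$. On polynomials of degree less than $J$, the operator $\Theta$ has norm at most $6J$.

Put $W_l=\partial_z^lW(Z,\cdot)$. Then $W_0=p$, and $W_l=0$ for $l\ge2J$. Differentiating the equation $l$ times gives $ZW_{l+1}=W_{l+2}+(\Theta-l)W_l$. Hence
$$Z\|W_{l+1}\|_*\le\|W_{l+2}\|_*+8J\|W_l\|_*\qquad(l<2J).$$
When $Z^2\ge32J$, downward induction on $l$ yields $\|W_{l+1}\|_*\le(16J/Z)\|W_l\|_*$.

Now $\mathcal Tp=\sum_l(z(u)-Z)^lW_l/l!$ and $\|z(\cdot)-Z\|_*\le2/Z$. For large $C_1$ we conclude that
$$\|\mathcal Tp-p\|_*\le(e^{32J/Z^2}-1)\|p\|_*\le\tfrac12\|p\|_*.$$
So $\Pi\mathcal T$ is invertible on the polynomials of degree less than $J$, and its inverse has norm at most 2.

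### A.3 Recovering the moments

Let $\chi(u)=u^{J+1}\phi(z(u))/\phi(Z)$. Both $\chi$ and $1/\chi$ are bounded by $C^J$ on $\mathbb D$. Fix $j<J$ and put
$$p=(\Pi\mathcal T)^{-1}\Pi\big((u-1)^j/\chi\big),\qquad R=(u-1)^j-\chi\,\mathcal Tp.$$
Then $\|p\|_*$ and $\|R\|_*$ are at most $C^J$, and $R$ vanishes to order $J$ at $u=1$. The assumed bounds on the moments give
$$\Big|\int R\,d\nu\Big|\le N(8\rho)^J\|R\|_*\le C^JN\rho^J.\tag{A.3}$$

Differentiating $g$ and using $ZQ(Z)\le\phi(Z)$ gives
$$\Big|\int u^{i+1}\mathrm{He}_i(z(u))\frac{\phi(z(u))}{\phi(Z)}\,d\nu\Big|=\frac{Z^{i+1}Q(Z)}{\phi(Z)}\,|g^{(i+1)}(0)|\le Z^i|g^{(i+1)}(0)|.$$
Take $i=J+k$. Since $\sum_k|p_k|\le8^J\|p\|_*$ and $\mathrm{He}_i(Z)\ge(Z/2)^i$,
$$\Big|\int\chi\,\mathcal Tp\,d\nu\Big|\le C^J\max_{J<i\le2J}|g^{(i)}(0)|.$$
Together with (A.2) and (A.3), this proves (A.1). □

## B. Proof of Proposition 3

Put $\psi_0=\psi(Z)$, $\bar q=2^{P+2}Q(Z)$ and $\gamma=Q(Z)^2/(2Z)$. By (4), $q_u\le\bar q$ on $[0,\infty)$ for $1\le u\le2^P$. Inner products below are taken in $L^2(0,\infty)$. Define
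$$T=\int q_u\,d\tau(u),\qquad d_u=\langle T,q_u\rangle-\tfrac12\|q_u\|^2,\qquad V_0=(b-1)\psi_0+\tfrac12\|T\|^2.$$
Then $|d_u|\le b\bar q\psi_0$, so $c_u=1+d_u/\psi_0$ lies in $[1/2,3/2]$ when $C_0$ is large.

Give pair $u$ the parameters $\sigma_u=c_u/u$ and $\mu_u=-z(u)\sigma_u$. For now, let pair $0$ produce the constant $0$. The survival function of pair $u$ is $p_u(y)=q_u(y/c_u)$. On $[0,\infty)$ it is at most $\bar q$ and has integral $\psi_0+d_u$. The difference $p_u-q_u$ has constant sign there, so its $L^1$ norm is $|d_u|$.

*Exactly one child of pair $0$.* Let the other children be $u_1,\dots,u_{b-1}$. The Bonferroni inequalities give
$$\begin{aligned}V(x)&=\int_0^\infty\Big(1-\prod_i(1-p_{u_i})\Big)\\&=(b-1)\psi_0+\sum_id_{u_i}-\sum_{i<j}\langle q_{u_i},q_{u_j}\rangle+O(b^3\bar q^2\psi_0)\\&=V_0-\tfrac12\Big\|\sum_iq_{u_i}-T\Big\|^2+O(b^3\bar q^2\psi_0).\end{aligned}$$
The subtracted term in the last line equals $\gamma\|g_{\xi-\tau}\|^2$. The error divided by $\gamma$ is $O(2^{5P}Q(Z))$, which is at most $2^{-P-1}$ for large $C_0$.

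*At least two children of pair $0$.* Here
$$V(x)\le(b-2)(1+b\bar q)\psi_0\le V_0-\psi_0/2\le V_0-2\gamma.$$

*No child of pair $0$.* Put $t=2^{-P-3}Z$. Since $\sigma_u\ge2^{-P-1}$ and $z(u)\ge Z/2$, each child exceeds $-t$ with probability at most $Q(Z/4)\le1/(2b)$. Hence
$$V(x)\le2b\psi_0-t/2<0\le V_0-2\gamma.$$

Finally, move every parameter by at most $\gamma2^{-P}/(8b)$ so that all parameters are rational and all standard deviations are positive. Every cost changes by at most $2^{-P-2}$, which proves (a) and (b).

Only $O(P)$ bits of each parameter are needed. When $U$ and $\tau$ lie in $[1,2]$, compute $z(u)$ by bisection. Compute the inner products by truncating at $y=O(Z)$ and integrating Taylor series with polynomially many terms. Both steps take polynomial time. □

## C. Proof of Proposition 4

An integer-valued polynomial $f$ of degree less than a prime $p$ is an integer combination of the $\binom kj$ with $j<p$. Since these $j!$ are invertible modulo $p$,
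$$f(a+p)\equiv f(a)\pmod p.\tag{C.1}$$
The values at $a$ and $a+p$ therefore share about $\log_2p$ bits. We use these shared bits to carry truth values from variables to clauses.

### C.1 A routing network

Let $W$ be a sufficiently large constant multiple of $\sqrt{n_0}$, rounded up. Put $K=5W$, $n=AK$ and $d=n-K\ge K$. Let $\mathcal P$ be the set of primes in $[d,d+2W]$. The nodes are $0,\dots,n-1$. For $0\le a<K$ and $p\in\mathcal P$ with $a+p<n$, an edge $(a,p)$ joins $a$ to $a+p$.

Put $\delta=1/3072$. The *sources* are the even integers in $[2W,(2+\delta)W]$. The *sinks* are the odd integers in $[d+3W,d+(3+\delta)W]$. For a source $a$ and a sink $c$, each solution of $p_1-p_2+p_3=c-a$ in $\mathcal P^3$ defines a walk
$$a\to a+p_1\to a+p_1-p_2\to c$$
along edges of the network.

We use the three-primes theorem in the form given by Green and Tao (2010, Corollary 1.7 and equation (1.8)). For $|h|=O(W)$ and a convex region $\mathcal K\subset[-O(W),O(W)]^2$ on which the forms $x$, $y$ and $x+y-h$ are positive, the number of lattice points of $\mathcal K$ at which all three are prime is
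$$\frac{\mathfrak S(h)\operatorname{area}(\mathcal K)+o(W^2)}{\log^3W}.$$
The estimate is uniform, and for odd $h$ the singular series satisfies $\mathfrak S(h)\ge2\prod_{p>2}(1-(p-1)^{-2})>1$.

Take $h=c-a$, which is odd and lies in $[d,d+2W]$. The region where all three forms lie in that interval has area at least $2W^2$. So for large $W$, each source and sink are joined by at least $W^2/\log^3W$ walks.

Choose one walk uniformly and independently for every source–sink pair. Fix an edge and a step $i\in\{1,2,3\}$. A walk that uses this edge at step $i$ is determined by its other two primes. By the prime number theorem, one of them has at most $3W/\log W$ choices. The other is then confined to an interval of length $\delta W$, so it has at most $2\delta W/\log W$ choices.

The number $Y$ of chosen walks that use this edge at step $i$ is therefore a sum of independent indicators with mean at most $6\delta\log W$. Hence
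$$\mathrm E[512^Y]\le\exp(511\cdot6\delta\log W)\le W.$$
There are at most $W^2$ edge–step pairs, so the expected sum of $512^Y$ over them is at most $W^3$. The method of conditional expectations (Raghavan, 1988) finds walks meeting this bound in polynomial time. Each $Y$ is then at most $\frac13\log_2W$, so each edge is used at most $\log_2W$ times.

### C.2 Placing the formula

Suppose each variable occurs at most $\Delta=O(1)$ times, and at most once in any clause. There are at least $w=\delta W/3$ sources and at least $w$ sinks.

Place the variables, of which there are at most $3n_0$, greedily at sources. Allow at most $\lceil6n_0/w\rceil$ variables per source, and separate variables that share a clause. At each step at most $w/2+2\Delta<w$ sources are unavailable.

Next place the clauses greedily at sinks, so that each source–sink pair carries at most one occurrence of a variable in a clause. At each step at most $3\Delta\lceil6n_0/w\rceil<w$ sinks are unavailable, by the choice of $W$.

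Every occurrence now has its own walk. Assign the uses of each edge distinct binary positions $0,1,\dots$. An integer $v$ at node $k$ gives a bit to every use of an incident edge $(a,p)$, namely the assigned binary digit of $v\bmod p$. Call $v$ *admissible at $k$* if:

1. whenever a walk passes through $k$, its incoming and outgoing bits agree;
2. for each variable placed at $k$, the initial bits of all its walks agree;
3. each clause placed at $k$ is satisfied by the final bits of its walks.

Define
$$X_k=\Big\{(-1)^k\tbinom{n-1}kv:\ v\text{ is admissible at }k,\ |v|\le12^n\Big\}.$$
These sets lie in $[-24^n,24^n]$ and can be listed in time $2^{O(n)}$.

### C.3 Correctness

Write a vector $\beta$ as $\beta_k=(-1)^k\binom{n-1}kf(k)$, where $f$ is a polynomial of degree less than $n$. The $(n-1)$st finite difference annihilates polynomials of degree less than $n-1$, and no polynomial of degree exactly $n-1$. Hence $\beta$ is $K'$-null if and only if $\deg f<n-K'$.

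*Part (b).* If $\beta\in\prod_kX_k$ is $K$-null, then $\deg f<d$, and $f(0),\dots,f(n-1)$ are admissible integers. Thus $f$ is integer-valued. By (C.1), the two ends of each edge read the same bits. The three admissibility conditions then define a satisfying assignment.

*Part (a).* Given a satisfying assignment, label every use of an edge with the value of the corresponding variable. The labels on edge $(a,p)$ form an integer less than $W\le p$. By the Chinese remainder theorem, for each $a<K$ we can choose an integer $f(a)$ with these residues and
$$0\le f(a)<\prod_{p\in\mathcal P}p\le4^n.$$

Let $f$ be the interpolating polynomial of degree less than $K$. Its $j$th difference at zero is an integer of absolute value at most $2^j4^n$. So $f$ is integer-valued, and for $0\le k<n$,
$$|f(k)|\le4^n\sum_j2^j\tbinom kj\le12^n.$$
Since $K\le d$, (C.1) shows that the other end of every edge also reads the intended labels. Every $f(k)$ is therefore admissible. The corresponding $\beta$ lies in $\prod_kX_k$ and is $(n-K)$-null. □
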